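# Inventory Planning with Censored Demand and Unknown Spoilage: When Square-Root Regret Is Impossible

Claude

*Autonomous unpublished manuscript*

Huh and Rusmevichientong showed that a manager who sees only censored demand can keep her total overage and underage regret over $T$ periods to $O(\sqrt T)$, however much of her leftover stock perishes. We show that no policy extends this guarantee to include the purchase cost of the perished units. In our model demand is i.i.d., an upper bound on the newsvendor quantity is known, and waste is a random function of the current leftover. Its unknown mean is nondecreasing and 1-Lipschitz. For any positive purchase cost, the worst-case regret is of order $T^{2/3}$, up to logarithmic factors. We also find the rate for individual demand distributions. Suppose the distribution function is concave, has a jump or an infinite slope at zero, and meets two nondegeneracy conditions. Then the minimax regret over spoilage rules is, up to logarithmic factors,

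$$\sqrt{T\cdot E\left[1/\max\{D_1,D_2,T^{-1/3}\}\right]},$$

where $D_1,D_2$ are independent demands. The lower bound holds even if the demand distribution is known. One policy, which knows the horizon but neither the distribution nor the spoilage rule, attains these rates. For gamma demand, square-root regret is attainable up to logarithms exactly when the coefficient of variation is at most $\sqrt2$.

Key words: Partially Perishable Inventory; Censored Demand; Minimax Regret; Lower Bounds

MSC Subject Classification: Primary: 90B05, 62C20; Secondary: 68T05

## 1. Introduction

Inventory models are often simplified by setting the purchase cost to zero. If every unit bought is eventually sold, this cost can be moved into the underage cost. If all leftover stock is scrapped, the cost of the scrapped units can be moved into the overage cost. Either way, the manager faces a newsvendor cost function $Q$, and sales data provide an unbiased estimate of its slope.

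Huh and Rusmevichientong [11] build their Adaptive Inventory Management (AIM) algorithm on this observation. Its total expected regret over $T$ periods is $O(\sqrt T)$ for both perishable and non-perishable stock. For perishable stock and a demand density bounded away from zero, it improves to $O(\log T)$. In their Section 3.3, the stock that survives a period is an arbitrary random part of the leftover, and the $O(\sqrt T)$ bound for $Q$ still holds (their Corollary 10).

That corollary is correct, but in this intermediate model the purchase cost can no longer be absorbed. Let $c$ be the unit purchase cost, and let $w(z)$ be the expected waste from a leftover of $z$ units. The relevant cost of stocking $y$ units against demand $D$ is

$$G(y)=Q(y)+c\,E\,w\big([y-D]^+\big).$$

This is again a newsvendor cost when $w$ is linear. But $w$ need not be linear: cold storage may be limited, or the risk of losing a lot may depend on its size. A manager who does not know her demand distribution may not know $w$ either.

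We determine how far the guarantees of [11] extend to $G$. The table gives the minimax total regret over spoilage rules, up to logarithmic factors. It assumes that waste depends only on the current leftover and that $w$ is nondecreasing and 1-Lipschitz. Theorems 2 and 7 give the precise conditions.

| Demand | Regret |
|---|---|
| Worst case (attained by a zero-inflated exponential) | $T^{2/3}$ |
| Gamma or Weibull with shape $\nu<1/2$ | $T^{(2-\nu)/3}$ |
| Gamma or Weibull with shape $1/2\le\nu<1$ | $T^{1/2}$ |
| Density of bounded variation, bounded below on the stocking range, with $w$ convex | $T^{1/3}$ |

All our lower bounds use *all-or-nothing* rules, under which the leftover either survives intact or is lost entirely. Every single period therefore behaves like one of the two basic models of [11].

### 1.1 Overview of the Argument

A manager who stocks $y$ observes waste at the random point $[y-D]^+$, so demand does some of her exploring for her. If demand is spread out, one stocking level reveals $w$ over a wide range, and $G$ depends only on averages of $w$. If demand is often near zero, $G(y)$ is sensitive to the behavior of $w$ just below $y$, and a narrow dip in $w$ is both valuable and hard to find.

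Hiding such a dip requires an interval of equally good stocking levels. For a prescribed demand distribution, the curvature of $Q$ stands in the way. We cancel this curvature exactly by solving a convolution equation for $w$, using the renewal measure of a subordinator. We then hide a dip whose shape is matched to the demand distribution.

Our policy eliminates stocking levels in phases. It evaluates each level with a weighted sum of all the waste observations of the phase, choosing the weights to balance bias against noise.

### 1.2 Literature Review and Our Contributions

*Non-Parametric Inventory Control.* For the newsvendor cost, lower bounds of order $\log T$ and $\sqrt T$ are given by Besbes and Muharremoglu [3] and Zhang et al. [19]. Chen and Ma [4] obtain the intermediate rates for uncensored data. Hihat et al. [10] and Pineci and Xu [17] prove square-root regret under general carry-over dynamics. They assume convex losses with observable subgradients. The function $G$ need not be convex, and its slope is not observed.

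*Learning with Perishable Stock.* Zhang et al. [18] charge for outdated units with a known fixed lifetime. They prove convexity and obtain $O(\sqrt T)$ regret against the best base-stock policy. Keskin et al. [12] and Han et al. [9] study joint pricing and ordering with an unknown perishability rate, so that expected waste is linear in the leftover. We know of no earlier regret analysis for an unknown nonlinear waste function.

*Continuum-Armed Bandits.* Kleinberg [14] established the exponent $2/3$ for Lipschitz bandits. When demand has an atom at zero, our hidden dip is a version of his construction, and Lemma 3 is a standard change-of-measure argument. Krishnamurthy et al. [15] show that smoothing actions by a known kernel of bounded density gives square-root regret. Eldowa et al. [6] quantify how known outcome distributions let actions share information. Our kernel is the demand distribution. It is unknown, censored and possibly singular, and it also determines $Q$.

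*Tools.* Our policy combines action elimination [7], the use of the largest surviving level to observe demand for all lower levels (as in [8]), a design in the style of Kiefer and Wolfowitz [13], and minimax linear weights [5, 1].

*Mathematical Contributions.*

- We show that under partial perishability, any positive purchase cost raises the worst-case regret exponent from $1/2$ to $2/3$ (Theorem 2). In a strongly convex setting, it raises logarithmic regret to order $T^{1/3}$ (Theorem 7).
- For each demand distribution in a class that we call lumpy, we determine the minimax regret within a factor of order $(\log T)^{3/2}$. The main new step is the flattening construction of Lemma 4.
- For arbitrary demand, we bound the regret of the same policy through the concentration function of demand. The bound is tight up to logarithms over the classes described in Theorem 6.

### 1.3 Organization

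Section 2 presents the model, the policy and the main theorem with its proof. Section 3 treats demand classes of given concentration and strongly convex costs. Section 4 concludes.

## 2. Inventory Control with Unknown Spoilage

We formulate the problem in Section 2.1 and state the algorithm and the main result in Section 2.2. Section 2.3 collects three lemmas. The lower and upper bounds are proved in Sections 2.4 and 2.5.

### 2.1 Problem Formulation

The demands $D_1,D_2,\ldots$ are i.i.d. copies of a nonnegative random variable $D$ with finite mean and distribution function $F$. The unit costs $b,h,c>0$ are known. Starting from $x_1=0$, period $t$ proceeds as follows.

(i) The manager sees her stock $x_t$ and raises it to a level $y_t\ge x_t$.

(ii) She observes the sales $\min\{D_t,y_t\}$. The leftover is $z_t=[y_t-D_t]^+$.

(iii) An amount $W_t\in[0,z_t]$ perishes, and $x_{t+1}=z_t-W_t$.

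Given everything that precedes it, the law of $W_t$ depends only on $z_t$, in the same way in every period. We call this family of laws the *spoilage rule* and write $w(z)=E[W_t\mid z_t=z]$. The manager learns $W_t$ when she sees $x_{t+1}$. This is the history-independent case of the model in [11, Section 3.3]. The *all-or-nothing rule* with mean $w$ sets $W_t=z_t$ with probability $w(z_t)/z_t$, and $W_t=0$ otherwise.

The total quantity purchased is

$$\sum_{t=1}^T(y_t-x_t)=\sum_{t=1}^T D_t-\sum_{t=1}^T[D_t-y_t]^++\sum_{t=1}^TW_t+x_{T+1}.$$

The first term does not depend on the policy. As in [11], we absorb the cost of the second into $b$ and disregard the terminal stock. The third term remains. The expected cost of stocking $y$ is therefore

$$G(y)=Q(y)+c\,E\,w([y-D]^+),\qquad Q(y)=hE[y-D]^++bE[D-y]^+ .$$

A disposal fee would enter in the same way. Let $y^{NV}=\inf\{y\ge0:F(y)\ge b/(b+h)\}$.

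**Assumption 1** *The manager knows an upper bound on $y^{NV}$, which we take as the unit of stock, so that $y^{NV}\le1$. The quantity $\mu=E\min\{D,1\}$ is positive. For all $0\le z\le z'$,*

$$0\le w(z')-w(z)\le z'-z.$$

The last condition says that a larger leftover reduces neither the expected waste nor the expected surviving stock. Extend $w'$ by zero to the negative axis. By Fubini's theorem, for almost every $y>0$,

$$G'(y)=(b+h)F(y)-b+c\int w'(y-x)\,dF(x). \tag{1}$$

Hence $G$ is $(b+h+c)$-Lipschitz, and it attains its minimum $G^*$ in $[0,1]$. Ordering up to a minimizer is feasible in every period, so it is optimal among all policies. The total regret is

$$R_T=\sum_{t=1}^TE\left[G(y_t)-G^*\right].$$

The quantity corresponding to the average regret of [11] is $R_T/T$.

Throughout, $C$ denotes a constant depending only on $b,h,c$, and $C_F$ a constant that may also depend on $F$. Neither depends on the spoilage rule.

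### 2.2 SALE Algorithm

The Spoilage-Aware Level Elimination (SALE) algorithm takes the horizon $T\ge2$ as input. Put $K=\lceil\log_2T\rceil$ and $L=4\ln T$. The *scales* are the numbers $\varepsilon=1,\frac12,\ldots,2^{-K}$. The *cells* of scale $\varepsilon$ are the $1/\varepsilon$ intervals $((i-1)\varepsilon,i\varepsilon]$ that partition $(0,1]$.

To *run* a level $y$, the manager orders nothing until her stock is at most $y$, and then orders up to $y$ for one period. Only that last period is recorded.

The active set $A$ initially contains all multiples of $2^{-K}$ in $[0,1]$. For $n=1,2,4,\ldots$, the phase of size $n$ has three steps.

**Step 1.** Run the largest level of $A$ a total of $n$ times. Let $\hat F$ be the empirical distribution function of the demands in these periods, and let $\hat E$ denote averaging over them. For each $y\in A$, the sales determine the corresponding values of $[y-D]^+$. Define

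$$\hat p_I(y)=\hat E\,\mathbf 1\big[[y-D]^+\in I\big],\qquad \hat p_I(\pi)=\sum_{y\in A}\pi(y)\hat p_I(y),$$

where $I$ is a cell and $\pi$ is a distribution on $A$. Let $p_I(y)$ and $p_I(\pi)$ be the same quantities under $F$.

**Step 2.** For each scale $\varepsilon$, choose a distribution $\pi_\varepsilon$ on $A$ that maximizes

$$\sum_{I\text{ of scale }\varepsilon}\ln\big(1+n\hat p_I(\pi)\big), \tag{2}$$

and draw $n$ independent levels from it. Run all $(K+1)n$ drawn levels in increasing order.

**Step 3.** Let $(z_s,W_s)$ range over the leftovers and wastes recorded in this phase. For $y\in A$ and a real weight vector $\omega=(\omega_s)$, define

$$B_y(\omega)=\sup_\varphi\Big|\sum_s\omega_s\varphi(z_s)-\hat E\,\varphi([y-D]^+)\Big|,$$

where $\varphi$ ranges over the 1-Lipschitz functions with $\varphi(0)=0$. Let $\omega^y$ minimize the convex function $B_y(\omega)+\sqrt L\,\|\omega\|_2$. Set

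$$\hat G(y)=-by+(b+h)\hat E[y-D]^++c\sum_s\omega^y_sW_s,$$

$$e_n=c\max_{y\in A}\left\{B_y(\omega^y)+\sqrt L\,\|\omega^y\|_2\right\}+(b+h+c)\sqrt{L/n}. \tag{3}$$

Keep in $A$ only the levels with $\hat G(y)\le\min_A\hat G+2e_n$.

The algorithm uses only sales and stock counts. It does not know $F$, $\mu$ or the spoilage rule.

Two functionals of demand govern the regret:

$$\kappa(\varepsilon)=\sup_xP(x\le D\le x+\varepsilon),\qquad J(\varepsilon)=\int_\varepsilon^\infty\frac{F(x)^2}{x^2}\,dx=E\left[\frac1{\max\{D_1,D_2,\varepsilon\}}\right].$$

We call $F$ *lumpy* if it is concave on $[0,\infty)$, $F(x)/x\to\infty$ as $x\downarrow0$, $F(0)<b/(b+h)$, and its right derivative $f$ satisfies $f(1)>0$. Such a distribution has a nonincreasing density on $(0,\infty)$, with an atom or an unbounded density at zero.

**Theorem 2** *Let Assumption 1 hold, and let $T\ge2$.*

*(i) For every demand distribution and every spoilage rule, the SALE algorithm satisfies*

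$$R_T\le C(\ln T)^4\left[\frac1\mu+\inf_{T^{-1/2}\le\varepsilon\le1}\left(T\varepsilon+\sqrt{\frac{T\kappa(\varepsilon)}{\varepsilon}}\right)\right].$$

*(ii) If $F$ is lumpy, then for every spoilage rule the SALE algorithm satisfies*

$$R_T\le C_F(\ln T)^{3/2}\sqrt{T\,J(T^{-1/3})}.$$

*(iii) Let $F$ be lumpy and $T\ge C_F$. For every policy, even a randomized one that knows $F$ and $T$ and observes all demands, there is an all-or-nothing rule satisfying Assumption 1 under which*

$$R_T\ge C_F^{-1}\sqrt{T\,J(T^{-1/3})}.$$

As usual for minimax bounds, the rule in (iii) may depend on $T$.

Taking $\varepsilon=T^{-1/3}$ in (i) gives order $T^{2/3}$ for every demand distribution, up to logarithms. If demand has a bounded density, taking $\varepsilon=T^{-1/2}$ gives order $\sqrt T$, again up to logarithms.

### 2.3 Preliminaries

#### 2.3.1 Hidden Improvements

The first lemma says that a reduction in waste cannot be exploited if its location is random and its mean square is small. The proof is in Appendix A.

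**Lemma 3** *Let $\sigma,z_0,\gamma>0$. Let $w_0$ be a Lipschitz function with $w_0(0)=0$ and slopes in $[2\sigma,1-2\sigma]$, and let $G_0$ be its cost function. Let $\theta$ be a random index, and let each $\psi_\theta\ge0$ be $\sigma$-Lipschitz and vanish on $[0,z_0]$. Suppose that*

*(a) for each $\theta$, some minimizer $y_\theta$ of $G_0$ satisfies $E\,\psi_\theta([y_\theta-D]^+)\ge\gamma$;*

*(b) $E_\theta\,\psi_\theta(z)\le\gamma/8$ for every $z\ge0$;*

*(c) $E_\theta\,\psi_\theta(z)^2\le\sigma^2z_0^2/(8T)$ for every $z\ge0$.*

*Then for every policy, even one that knows $F$ and observes demand, there is a $\theta$ such that $R_T\ge c\gamma T/4$ under the all-or-nothing rule with mean $w_0-\psi_\theta$.*

#### 2.3.2 Connection Between Flat Costs and the Renewal Measure of a Subordinator

To apply Lemma 3 we need a waste function whose cost has many minimizers. By (1), finding one is a deconvolution problem. Its solution must have slopes between 0 and 1, which deconvolution does not ensure in general. Concavity of $F$ gives the control we need.

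We use the following standard fact [2, Section III.1]. Let $d\ge0$, and let $f\ge0$ be nonincreasing and integrable on $(0,\infty)$, with $d+\int f>0$. Then

$$\Phi(s)=s\Big(d+\int_0^\infty e^{-sx}f(x)\,dx\Big)$$

is the Laplace exponent of a subordinator with drift $d$ and Lévy tail $f$. Its renewal measure $U$ is a nonnegative measure on $[0,\infty)$ with Laplace transform $1/\Phi$.

**Lemma 4** *Let $F$ be lumpy, with $y^{NV}\le1$. There are $\beta\in(0,1)$, $y_0>0$, $r>0$ and a Lipschitz function $w_0$ with $w_0(0)=0$ and slopes in $[\beta/2,\beta]$, such that every point of $[y_0,y_0+r]$ minimizes $G_0$.*

**Proof.** Apply the fact above with $d=F(0)$ and $f$ the right derivative of $F$. The Laplace transforms of $U$ and $dF$ multiply to $1/s$, so

$$U*dF=\text{Lebesgue measure on }[0,\infty). \tag{4}$$

Since $U$ is nonnegative, for all $s\ge0$ and $r>0$,

$$U([s-r,s])\,F(r)\le(U*dF)([s-r,s+r])\le2r. \tag{5}$$

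The function $F$ is continuous on $[0,1]$, with $F(0)<b/(b+h)\le F(1)$. We can therefore choose $y_0\in(0,1)$ with

$$\frac b{b+h+c}<F(y_0)<\frac b{b+h}.$$

Define $\beta\in(0,1)$ by $\Lambda F(y_0)=b$, where $\Lambda=b+h+c\beta$. For $r>0$, put

$$g(s)=\frac\Lambda c\,f(y_0+s)\,\mathbf 1[0\le s\le r],\qquad v=g*U.$$

By (5), $0\le v\le 2(\Lambda/c)f(y_0)\,r/F(r)$. Since $r/F(r)\to0$, we may fix $r$ so that $v\le\beta/2$.

Let $w_0(0)=0$ and $w_0'(z)=\beta-v(z-y_0)$ for $z>0$, where $v$ vanishes on the negative axis. By (4), $(v*dF)(s)=\int_0^sg$ for $s\ge0$. Equation (1) now gives, almost everywhere,

$$G_0'(y)=\begin{cases}\Lambda\,(F(y)-F(y_0))\le0,&y<y_0,\\ 0,&y_0\le y\le y_0+r,\\ \Lambda\,(F(y)-F(y_0+r))\ge0,&y>y_0+r.\end{cases}$$

This proves the lemma. □

#### 2.3.3 From Confidence Widths to Regret

For a cell $I$ of scale $\varepsilon$, let $N_I$ count the draws from $\pi_\varepsilon$ whose recorded leftover lies in $I$. The next lemma accounts for both sampling error and carry-over. It is proved in Appendix B.

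**Lemma 5** *Let $\mathcal E$ be the event that, in each of the first $K+1$ phases,*

$$\sup_x|\hat F(x)-F(x)|\le\sqrt{L/n}, \tag{6}$$

*and, for every scale $\varepsilon$, every cell $I$ of that scale and every $y\in A$,*

$$n\hat p_I(y)\le2np_I(y)+L,\qquad N_I\ge np_I(\pi_\varepsilon)/2-L. \tag{7}$$

*Suppose that $e_n\le\bar e_n$ on $\mathcal E$, where the $\bar e_n$ are deterministic. Then, under Assumption 1, the SALE algorithm satisfies*

$$R_T\le CL\Big(\frac1\mu+\sum_nn\min\{\bar e_n,1\}\Big),$$

*where the sum is over the powers of two that do not exceed $T$.*

Integration by parts shows that (6) implies

$$\big|\hat E\,\varphi([y-D]^+)-E\,\varphi([y-D]^+)\big|\le\sqrt{L/n} \tag{8}$$

for all $y\in[0,1]$ and all 1-Lipschitz $\varphi$.

### 2.4 Proof of the Lower Bound (Theorem 2(iii))

Take $\beta,y_0,r,w_0$ from Lemma 4. Set $\sigma=\min\{\beta/4,(1-\beta)/2\}$ and $z_0=y_0/2$.

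Let $m(x)=F(x)/x$. By concavity, $m$ is nonincreasing and $0\le f\le m$. For every $\varepsilon>0$, it follows from this and the monotonicity of $F$ that

$$\frac{F(\varepsilon)^2}{\varepsilon}\le J(\varepsilon),\qquad\int_\varepsilon^\infty f^2\le\int_\varepsilon^\infty m^2=J(\varepsilon). \tag{9}$$

Fix $a\in(0,y_0/2]$ with $m(a)\ge16/r$. Put $\varepsilon=T^{-1/3}$ and $J=J(\varepsilon)$, and assume that $T$ is large enough that $\varepsilon<a$. Define

$$k(x)=\big[m(\max\{|x|,\varepsilon\})-m(a)\big]^+,\qquad\psi_\theta(z)=\lambda\,k(\theta-z),\qquad\lambda=\frac{\lambda_0}{\sqrt{TJ}}.$$

Here $\theta$ is uniform on $[y_0,y_0+r]$, and $\lambda_0=\sigma\min\{1,z_0\sqrt{r/32}\}$. We check the hypotheses of Lemma 3.

*Support and slope.* The function $k$ vanishes outside $(-a,a)$, so $\psi_\theta$ vanishes on $[0,z_0]$. For almost every $x\ge\varepsilon$, (9) gives

$$|m'(x)|=\frac{m(x)-f(x)}x\le\frac{F(\varepsilon)}{\varepsilon^2}\le\sqrt{J/\varepsilon^3}=\sqrt{TJ}.$$

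Thus $\psi_\theta$ has Lipschitz constant at most $\lambda_0\le\sigma$.

*Condition (a).* This holds with $y_\theta=\theta$ and $\gamma=\lambda\int k\,dF$.

*Condition (b).* For $u\ge0$, each nonempty set $\{x\ge0:k(x)>u\}$ is an interval $[0,s)$ with $s\le a$. Its probability is $F(s)\ge m(a)s$. Integrating over $u$ gives $\int k\,dF\ge m(a)\int_0^ak$. Hence

$$E_\theta\,\psi_\theta(z)\le\frac{2\lambda}r\int_0^ak\le\frac{2\gamma}{r\,m(a)}\le\frac\gamma8.$$

*Condition (c).* By (9), $\int_{\mathbb R}k^2\le2(F(\varepsilon)^2/\varepsilon+J)\le4J$. Therefore

$$E_\theta\,\psi_\theta(z)^2\le\frac{4\lambda^2J}r=\frac{4\lambda_0^2}{rT}\le\frac{\sigma^2z_0^2}{8T}.$$

It remains to bound $\gamma$ from below. Integration by parts gives

$$\int_{[0,a]}m(\max\{x,\varepsilon\})\,dF(x)=\frac{F(\varepsilon)^2}{2\varepsilon}+\frac{F(a)^2}{2a}+\frac12\int_\varepsilon^am^2.$$

Both $\int_a^\infty m^2$ and $m(a)F(a)$ are at most $1/a$, so

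$$\int k\,dF\ge\frac J2-\frac2a.$$

The integral $\int k\,dF$ does not decrease as $\varepsilon$ decreases, and it is positive once $m(\varepsilon)>m(a)$. It is therefore at least some $\delta_0>0$ for all large $T$. Combining the two bounds,

$$J\le\Big(2+\frac4{a\delta_0}\Big)\int k\,dF.$$

Thus $\gamma\ge\lambda J/C_F$, and Lemma 3 yields $R_T\ge c\gamma T/4\ge C_F^{-1}\sqrt{TJ}$. □

### 2.5 Proof of the Upper Bounds (Theorem 2(i) and (ii))

We work on $\mathcal E$. Since $\omega^y$ is a minimizer, we can bound $e_n$ by exhibiting one good weight vector for each $y\in A$. That vector may depend on $F$.

**Part (i).** Fix a scale $\varepsilon$ and a level $y\in A$. All sums over $I$ below are over the cells of this scale. At $\pi_\varepsilon$, the derivative of (2) toward the point mass at $y$ is nonpositive. Hence

$$\sum_I\frac{n\hat p_I(y)}{1+n\hat p_I(\pi_\varepsilon)}\le\sum_I\frac{n\hat p_I(\pi_\varepsilon)}{1+n\hat p_I(\pi_\varepsilon)}\le\frac1\varepsilon.$$

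By (7), $1+n\hat p_I(\pi_\varepsilon)\le1+4N_I+5L\le10L\max\{N_I,1\}$. It follows that

$$\sum_I\frac{\hat p_I(y)}{\max\{N_I,1\}}\le\frac{10L}{n\varepsilon}. \tag{10}$$

Give weight $\hat p_I(y)/N_I$ to each observation counted by $N_I$, and weight zero to all others. A test function $\varphi$ varies by at most $\varepsilon$ on a cell and satisfies $|\varphi|\le1$ on $[0,1]$. By (10),

$$B_y(\omega)\le\varepsilon+\sum_{I:N_I=0}\hat p_I(y)\le\varepsilon+\frac{10L}{n\varepsilon}.$$

Since $p_I(y)\le\kappa(\varepsilon)$, (7) and (10) also give

$$\|\omega\|_2^2=\sum_{I:N_I>0}\frac{\hat p_I(y)^2}{N_I}\le\Big(2\kappa(\varepsilon)+\frac Ln\Big)\frac{10L}{n\varepsilon}.$$

Substituting in (3),

$$ne_n\le C\Big(n\varepsilon+\frac{L^{3/2}}\varepsilon+L\sqrt{\frac{n\kappa(\varepsilon)}\varepsilon}+\sqrt{Ln}\Big).$$

Now take any $\varepsilon\in[T^{-1/2},1]$ and round it down to a scale. Since $\kappa$ is nondecreasing, the last bound holds for the unrounded $\varepsilon$ with a larger $C$. Both $1/\varepsilon$ and $\sqrt T$ are at most $T\varepsilon$. Summing over the $O(L)$ values of $n$ in Lemma 5 proves (i).

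**Part (ii).** Let $\alpha=f(1)$, $\varepsilon=n^{-1/3}$ and $\eta=(4/\alpha)\sqrt{L/n}$. We have $\eta\le\varepsilon$ unless $n\le C_FL^3$. These small phases contribute at most $C_FL^4\le C_F\sqrt T$ to the bound of Lemma 5, so assume that $\eta\le\varepsilon$.

If $y\le\varepsilon$, take $\omega=0$. By (8), $B_y(0)\le\varepsilon F(\varepsilon)+\sqrt{L/n}$.

If $y>\varepsilon$, partition $(0,y]$ from the top. The first interval is $(y-\varepsilon,y]$, and the following ones have length $\eta$. Discard the remaining piece next to zero, which is shorter than $\eta$. For each retained interval $I$, let $P_I=P([y-D]^+\in I)$, and let $M_I$ be the number of Step 1 leftovers in $I$.

Step 1 uses a level in $[y,1]$. Its leftover lies in $I$ exactly when demand falls in a certain subinterval of $[0,1]$ of length $|I|\ge\eta$. By (6),

$$M_I\ge n\big(\alpha|I|-2\sqrt{L/n}\big)\ge\alpha n|I|/2.$$

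Give each of these observations the weight $P_I/M_I$, and all others weight zero. The top interval has $P_I\le F(\varepsilon)$, and $|\varphi|\le\eta$ on the discarded piece. Thus (8) gives

$$B_y(\omega)\le\varepsilon F(\varepsilon)+\eta+\sqrt{L/n}.$$

The other retained intervals correspond to disjoint ranges of demand in $[\varepsilon,\infty)$. By the Cauchy–Schwarz inequality and (9),

$$\|\omega\|_2^2\le\frac2{\alpha n}\sum_I\frac{P_I^2}{|I|}\le\frac2{\alpha n}\Big(\frac{F(\varepsilon)^2}\varepsilon+\int_\varepsilon^\infty f^2\Big)\le\frac{4J(\varepsilon)}{\alpha n}.$$

Also $\varepsilon F(\varepsilon)\le\sqrt{J(\varepsilon)/n}$ by (9), and $J(\varepsilon)\ge F(1)^2>0$. In both cases, therefore, for $n\le T$,

$$ne_n\le C_F\sqrt{Ln\,J(n^{-1/3})}\le C_F\sqrt{Ln\,J(T^{-1/3})}.$$

Lemma 5 completes the proof. □

### 2.6 Example: Zero-Inflated, Gamma and Weibull Demand

Suppose that $F$ is lumpy with $F(0)>0$. For instance, demand may be zero with a positive probability below $b/(b+h)$ and exponential otherwise. Then $J(\varepsilon)\ge F(0)^2/\varepsilon$, and every policy has worst-case regret $\Omega(T^{2/3})$. The exponent $2/3$ obtained from Theorem 2(i) therefore cannot be improved, however small $c>0$ is.

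A gamma or Weibull distribution with shape $\nu<1$ is lumpy, and $F(x)$ is of order $x^\nu$ near zero. Hence

$$\sqrt{T\,J(T^{-1/3})}\asymp\begin{cases}T^{(2-\nu)/3},&\nu<1/2,\\ \sqrt{T\ln T},&\nu=1/2,\\ \sqrt T,&1/2<\nu<1.\end{cases}$$

For $\nu\ge1$ the density is bounded, and Theorem 2(i) gives regret at most $\sqrt T$ up to logarithms. A gamma distribution has coefficient of variation $\nu^{-1/2}$. For gamma demand, the square-root rate of [11] thus extends to $G$, up to logarithms, exactly when that coefficient is at most $\sqrt2$.

## 3. Generalizations and Remarks

Section 3.1 shows that Theorem 2(i) is the best bound that the concentration function can give. Section 3.2 examines the logarithmic rate of [11, Section 3.5].

### 3.1 Demand with a Given Concentration

Let $\bar\kappa:[0,1]\to[0,1]$ be concave and nondecreasing, with $\bar\kappa(1)=1$. Then $\bar\kappa(u)\ge u$, and the equation $T\varepsilon^3=\bar\kappa(\varepsilon)$ has a unique solution $\varepsilon_T$ in $(0,1]$. It satisfies $\varepsilon_T\ge T^{-1/2}$.

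For demand with $\kappa\le10\bar\kappa$ on $[0,1]$, Theorem 2(i) gives $R_T\le C(\ln T)^4(1/\mu+T\varepsilon_T)$. The next theorem matches this bound.

**Theorem 6** *Let $p=b/(b+h+c/2)$, and suppose that $T\varepsilon_T^2\ge384/p$. There is a demand distribution on $[0,1]$, with $\kappa\le10\bar\kappa$ on $[0,1]$ and $\mu\ge\frac34(1-p)$, such that every policy has*

$$R_T\ge\frac{cp}{1600}\,T\varepsilon_T$$

*under some all-or-nothing rule satisfying Assumption 1.*

For $\bar\kappa(u)=u^\nu$ with $0\le\nu<1$, the hypothesis holds for large $T$, and the rate is $T^{(2-\nu)/(3-\nu)}$. For $\nu>0$ this exceeds the rate for gamma demand of shape $\nu$. So part (ii) of Theorem 2 does not follow from part (i).

**Proof.** Write $\varepsilon=\varepsilon_T$, $k=\lceil1/\bar\kappa(\varepsilon)\rceil$, $s=1/(4k)$ and $N=\lfloor s/(3\varepsilon)\rfloor$. Since $k\le2/\bar\kappa(\varepsilon)$, we have

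$$N\ge\frac{\bar\kappa(\varepsilon)}{48\varepsilon}=\frac{T\varepsilon^2}{48}\ge\frac8p.$$

Let $S=\bigcup_{i=0}^{k-1}[is,is+\varepsilon]\subset[0,1/4]$. With probability $p$, let demand be uniform on $S$. Otherwise let it be uniform on $[3/4,1]$. The bound on $\mu$ is immediate. For $u\le\varepsilon$, concavity gives $\kappa(u)\le u/(k\varepsilon)+4u\le5\bar\kappa(u)$. For $u\ge\varepsilon$, we have $\kappa(u)\le(u/s+2)/k+4u\le10\bar\kappa(u)$.

Take $w_0(z)=z/2$ and $\sigma=z_0=1/4$. By (1), every point of $[1/4,3/4]$ minimizes $G_0$. For $\theta$ uniform on $\{0,\ldots,N-1\}$, put

$$y_\theta=\frac12+3\varepsilon\theta,\qquad\psi_\theta(z)=\frac1{400}\big[\varepsilon-\operatorname{dist}(z,\,y_\theta-S)\big]^+.$$

Each $y_\theta$ lies in $[1/2,3/4]$, and each $\psi_\theta$ is $\sigma$-Lipschitz and vanishes on $[0,1/4]$. Since $3\varepsilon N\le s$, at most one of these functions is positive at any point.

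Condition (a) of Lemma 3 holds with $\gamma=p\varepsilon/400$. Conditions (b) and (c) follow from

$$E_\theta\,\psi_\theta(z)\le\frac\varepsilon{400N}\le\frac\gamma8,\qquad E_\theta\,\psi_\theta(z)^2\le\frac{\varepsilon^2}{400^2N}\le\frac{48}{400^2\,T}\le\frac1{2048\,T}.$$

Lemma 3 gives the result. □

### 3.2 Strongly Convex Costs

Suppose now that $D$ has a density $f$ with $f\ge\alpha>0$ on $[0,1]$. Suppose also that $f$, extended by zero to the negative axis, has total variation at most $V$, so that $f\le V$. Exponential demand is an example.

Let $w$ be convex. Then the extension of $w'$ is nondecreasing and takes values in $[0,1]$. The integral in (1) equals $\int F(y-u)\,dw'(u)$, which is nondecreasing and $V$-Lipschitz in $y$. Hence, for $0\le y\le y'\le1$,

$$(b+h)\alpha\,(y'-y)\le G'(y')-G'(y)\le(b+h+c)V\,(y'-y). \tag{11}$$

Since $G'(0)=-b$ and $G'(1)\ge0$, the minimizer $y^*$ of $G$ in $[0,1]$ satisfies $G'(y^*)=0$.

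The cost is thus smooth and strongly convex, and unbiased slope estimates would give logarithmic regret. The true rate is polynomial.

**Theorem 7** *Let Assumption 1 hold, let $f$ be as above, and restrict attention to spoilage rules with convex $w$.*

*(i) For every $T\ge1$ and every policy, even one that knows $F$ and observes demand, some such all-or-nothing rule gives $R_T\ge C_F^{-1}T^{1/3}$.*

*(ii) For $T\ge2$, a policy that knows $\alpha$, $V$ and $T$ and sees only sales and stock counts achieves $R_T\le C'T^{1/3}(\ln T)^{2/3}$. The constant $C'$ depends only on $b,h,c,\alpha,V$.*

**Proof.** Part (ii) is proved in Appendix C. For (i), define $y_0\in(0,1)$ by $(b+h+c/3)F(y_0)=b$. For $0<\varepsilon\le y_0/2$, put

$$w_0(z)=\frac{z+[z-y_0]^+}3,\qquad w_1(z)=w_0(z)+\frac{[\varepsilon-|z-y_0|]^+}6.$$

Both functions are convex, with slopes in $[1/3,2/3]$. By (1), $G_0'(y_0)=0$ and $G_1'(y_0)=cF(\varepsilon)/6\ge c\alpha\varepsilon/6$. By (11), the minimizer $y_1$ of $G_1$ satisfies $y_0-y_1\ge\varepsilon/C_F$.

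Let $\tilde y=(y_0+y_1)/2$. By convexity and (11), every level below $\tilde y$ has regret at least $\varepsilon^2/C_F$ under $w_0$. Every other level has at least that regret under $w_1$.

Whatever level is stocked, the leftover lies within $\varepsilon$ of $y_0$ with probability at most $2V\varepsilon$. Apply inequality (12) of Appendix A with $\sigma=1/3$ and $z_0=y_0/2$. It shows that the Kullback–Leibler divergence between the two laws of the history is at most $C_FT\varepsilon^3$.

Take $\varepsilon=\varepsilon_0T^{-1/3}$, with $\varepsilon_0$ small enough that Pinsker's inequality bounds the total variation distance by $1/2$. Then $P_0(y_t<\tilde y)+P_1(y_t\ge\tilde y)\ge1/2$ for each $t\le T$. The two regrets therefore sum to at least $T\varepsilon^2/(2C_F)$, which is of order $T^{1/3}$. □

## 4. Conclusion

The guarantee of [11] holds for every spoilage rule because spoilage does not enter the newsvendor cost. Once wasted units are paid for, the rule must be learned, and the demand distribution determines how hard this is. Within our model, and up to logarithms, a bounded density preserves the square-root rate, while lumpy demand produces every exponent from $1/2$ to $2/3$.

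Several questions remain open. Our upper and lower bounds differ by logarithmic factors. For general waste functions, we have not found the rate for each individual distribution outside the lumpy class. We have also not treated upper bounds for rules that depend on the age of the stock as well as its quantity, although our lower bounds apply to any class of rules that contains ours.

## Appendix A. Proof of Lemma 3

Consider two all-or-nothing rules whose means $w,\tilde w$ have slopes in $[\sigma,1-\sigma]$ and agree on $[0,z_0]$. Their spoilage probabilities lie in $[\sigma,1-\sigma]$, and at leftover $z$ they differ by at most $|w(z)-\tilde w(z)|/z_0$.

The divergence between Bernoulli laws with means $u$ and $\tilde u$ is at most $(u-\tilde u)^2/(\tilde u(1-\tilde u))$. Demands and the policy's random choices have the same conditional laws under both rules. The chain rule therefore gives, for the laws $P,\tilde P$ of the full $T$-period history,

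$$\mathrm{KL}(P\,\|\,\tilde P)\le\frac1{\sigma^2z_0^2}\sum_{t=1}^TE_P\big(w(z_t)-\tilde w(z_t)\big)^2. \tag{12}$$

Let $P_0$ be the law under $w_0$, and let $P^\theta$ be the law under $w_0-\psi_\theta$. By (12) and (c), $E_\theta\,\mathrm{KL}(P_0\|P^\theta)\le1/8$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_0$ and $P^\theta$ has average at most $1/4$.

Let $H_\theta=\{y:E\,\psi_\theta([y-D]^+)\ge\gamma/2\}$. By (b) and Markov's inequality, any fixed $y$ lies in $H_\theta$ with probability at most $1/4$ over $\theta$. The law $P_0$ does not depend on $\theta$, so for each $t\le T$,

$$E_\theta\,P^\theta(y_t\in H_\theta)\le E_\theta\,P_0(y_t\in H_\theta)+\frac14\le\frac12.$$

Under $w_0-\psi_\theta$, a level outside $H_\theta$ costs at least $\min G_0-c\gamma/2$. By (a), the level $y_\theta$ costs at most $\min G_0-c\gamma$. The average of $R_T$ over $\theta$ is thus at least $c\gamma T/4$. □

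## Appendix B. Proof of Lemma 5

For the analysis, let the algorithm continue past period $T$, so that every phase is completed. At most $K+1$ phases begin by period $T$. All stock levels lie in $[0,1]$, so each period has regret at most $C$.

*Waiting.* After a level $y$ is run, the stock is at most $y$. The manager therefore waits at most twice per phase, once before Step 1 and once before Step 2. While she waits, $x_{t+1}\le[x_t-D_t]^+$. The wait ends no later than the time at which the partial sums of $\min\{D_t,1\}$ first reach 1, and the sum is then at most 2. By Wald's identity, the expected wait is at most $2/\mu$. Waiting contributes at most $CL/\mu$ to the regret.

*Independence.* Represent $W_t$ as a function of $z_t$ and an independent uniform variable $\xi_t$. Whether a period is recorded is decided before $(D_t,\xi_t)$ is drawn. The pairs belonging to recorded periods are therefore i.i.d.

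The levels and weights of a phase depend only on the earlier phases, the recorded demands of this phase, and the algorithm's random draws. Conditionally on these, the recorded wastes of the phase are independent, lie in $[0,1]$, and have means $w(z_s)$. By Hoeffding's inequality, for each $y\in A$,

$$\Big|\sum_s\omega_s^y\,(W_s-w(z_s))\Big|\le\sqrt L\,\|\omega^y\|_2 \tag{13}$$

holds except with probability $2e^{-2L}$.

*Concentration.* By the Dvoretzky–Kiefer–Wolfowitz inequality [16], (6) fails with probability at most $2e^{-2L}$.

A binomial variable $X$ with mean $\bar x$ satisfies $Ee^X\le e^{2\bar x}$ and $Ee^{-X}\le e^{-\bar x/2}$. Hence each of the events $X>2\bar x+L$ and $X<\bar x/2-L$ has probability at most $e^{-L}$. This applies to $n\hat p_I(y)$ given the earlier phases. It also applies to $N_I$ given Step 1, because the demands attached to the drawn levels are i.i.d. in whatever order the levels are run.

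Altogether there are $O(T^2\ln T)$ events, and $e^{-L}=T^{-4}$. So $\mathcal E$ and all the inequalities (13) hold in the first $K+1$ phases, except with probability $C/T$. The exceptional event contributes at most $C$ to the regret.

*Elimination.* We have $Q(y)=bE[D]-by+(b+h)E[y-D]^+$. The function $w$ is one of the test functions in the definition of $B_y$. Outside the exceptional event, (8) and (13) therefore give

$$\big|\hat G(y)+bE[D]-G(y)\big|\le e_n\qquad\text{for all }y\in A.$$

It follows that the best level on the initial grid is never removed. Every level that survives the phase of size $n$ then satisfies $G(y)-G^*\le4e_n+C/T$.

The next phase has $2n(K+2)$ recorded periods, and it begins by period $T$ only if $n\le T$. The first phase has $K+2$ recorded periods, and the terms $C/T$ add up to at most $C$ over the horizon. Summing these contributions proves the lemma. □

## Appendix C. Proof of Theorem 7(ii)

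In this appendix, constants may also depend on $\alpha$ and $V$. The policy maintains an interval $[l,u]$, initially $[0,1]$. In each phase, put

$$r=u-l,\qquad y'=l+r/4,\qquad y''=u-r/4,\qquad n=\lceil C_0L/r^3\rceil.$$

The policy runs the level $u$ a total of $2n$ times. The constants $\delta\in(0,1]$ and $C_0$ are chosen below.

*Estimating the waste.* Divide $(0,u]$ into equal intervals of length between $\delta r/2$ and $\delta r$. On each interval, let $\hat w$ be the average waste over those of the first $n$ runs whose leftover falls there. Set $\hat w=0$ at zero and on any interval with no observation.

Each interval has probability at least $\alpha\delta r/2$. If $C_0$ is large in terms of $\delta$ and $\alpha$, the binomial bound of Appendix B gives each interval at least $L/(\delta r)^2$ observations. Hoeffding's inequality and the Lipschitz property of $w$ then give

$$\sup_{[0,u]}|\hat w-w|\le2\delta r,$$

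except with probability $O(r^{-1}T^{-4})$.

*Comparing two levels.* In each of the last $n$ runs, the sales determine $z'=[y'-D]^+$ and $z''=[y''-D]^+$. Let $\bar X$ be the average over these runs of

$$X=-b(y''-y')+(b+h)(z''-z')+c\big(\hat w(z'')-\hat w(z')\big).$$

Condition on an accurate $\hat w$. Since $\int|f(x+s)-f(x)|\,dx\le V|s|$,

$$\big|E[X]-G(y'')+G(y')\big|\le c\int_0^u|\hat w(z)-w(z)|\,\big|f(y''-z)-f(y'-z)\big|\,dz\le c\delta Vr^2.$$

Also $|X|\le Cr$, with $C$ independent of $\delta$ and $C_0$. By Hoeffding's inequality,

$$|\bar X-E[X]|\le Cr\sqrt{L/n}\le Cr^2/\sqrt{C_0},$$

except with probability $O(T^{-4})$. Choose $\delta$ small, and then $C_0$ large, so that the two errors sum to less than $(b+h)\alpha r^2/8$.

If $\bar X\ge0$, replace $u$ by $y''$. Otherwise replace $l$ by $y'$. By (11), $y^*>y''$ implies $G(y'')-G(y')\le-(b+h)\alpha r^2/8$, and $y^*<y'$ implies $G(y'')-G(y')\ge(b+h)\alpha r^2/8$. An accurate comparison therefore keeps $y^*$ in the interval.

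*Regret.* The width $r$ shrinks by the factor $3/4$ in each phase. Only $O(\ln T)$ phases begin by period $T$, and each has $r^{-1}=O(T^{1/3})$. Failures thus contribute $O(1)$ to the regret. Waiting contributes $O(\ln T)$, as in Appendix B, because $\mu\ge\alpha/2$.

While $y^*\in[l,u]$, (11) gives $G(u)-G^*=O(r^2)$. The recorded periods of a phase then cost $O(L/r)$ in total. Put $r_T=(L/T)^{1/3}$. The phases with $r\ge r_T$ together cost $O(L/r_T)$, and all later recorded periods together cost $O(Tr_T^2)$. Both quantities are $O(T^{1/3}L^{2/3})$. □
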